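# Resisting Coalitional Manipulation with Elicited Incomplete Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a voting rule can resist strategic coalitions when it only learns the distribution of voters' rankings over subsets of $t$ of the $m$ candidates. Call a winner *protected* if no coalition of any size that prefers another candidate can elect that candidate by misreporting rankings. Single transferable vote (STV) protects every swap-dominant candidate, which includes the true winner of any Mallows or Plackett–Luce population. However, STV is known to require $t=m$. We prove that the query size needed to protect all swap-dominant candidates is $\Theta(\log m)$. If $t\le\frac18\log_2 m$, no neutral rule protects the winner of any profile that mixes the uniform distribution with a $\theta_t$ fraction of arbitrary voters, where $\theta_t>0$ depends only on $t$. Conversely, we give a neutral, Condorcet-consistent rule that protects every swap-dominant candidate with queries of size $O(\log m)$. Finally, we show that the stronger guarantee of STV, protecting every super Condorcet winner, forces $t=m$ for every rule. All results are information-theoretic, with exact query responses and no limit on the number of queries.

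## 1 Introduction

Platforms that aggregate opinions over many alternatives can show each participant only a few of them. Halpern, Hossain, and Tucker-Foltz (2024) model this constraint by letting an algorithm observe the population's rankings on any $t$ of the $m$ candidates. They determine which scoring rules remain computable, and they prove that plurality and STV are not computable for any $t<m$. Behind these results lies a broader question that they raise: which properties of collective decisions are lost when elicitation is limited?

For STV, a natural property to worry about is resistance to strategic voting. No reasonable rule is always immune to manipulation (Gibbard, 1973; Satterthwaite, 1975), but STV is manipulable much less often than most common rules (Green-Armytage et al., 2016). Durand (2025) gives a theoretical explanation. Suppose that a fraction $\theta$ of a large electorate shares one ranking and everyone else has a uniformly random one. Under plurality, a coalition can overturn the result whenever $\theta$ is below a positive threshold. Under STV, no coalition can do so for any $\theta>0$.

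A platform with small queries cannot run STV. Must it also give up this robustness? Answering this requires reasoning about all rules that the platform could run. We find that the answer changes at a query size logarithmic in the number of candidates.

### 1.1 Contributions

Unless stated otherwise, manipulators report false rankings, and queries are answered exactly from the reported profile.

We begin with an impossibility (Theorem 1). For each $t$ there is a $\theta_t>0$ such that, once $m\ge2^{8t}$, every neutral rule computable with queries of size $t$ fails to protect the winner on *every* profile consisting of a $1-\theta_t$ fraction of uniform noise and a $\theta_t$ fraction of arbitrary voters. If the rule rarely ties, then in a large impartial-culture election, with probability tending to one, every loser can be made the sole winner by its supporters (Corollary 1).

We then match this bound. A candidate is *swap-dominant* if exchanging it with a higher-ranked rival never makes a ranking less likely, and it beats each rival by a majority. We construct a neutral, Condorcet-consistent rule that protects every such candidate, however small its lead, with queries of size $O(\log m)$ (Theorem 4). The constant in this bound is large. For Durand's model, a simpler rule needs only $\lceil\log_2m\rceil+1$ candidates per query (Theorem 3).

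STV protects a still larger class of candidates, the *super Condorcet winners*. Any rule that does so needs full rankings (Theorem 2). The table summarizes the results.

| Candidates to be protected | Smallest sufficient query size |
|---|---|
| Favorite of a bloc of any positive size, amid uniform noise | Between $\frac18\log_2m$ and $\lceil\log_2m\rceil+1$ |
| Swap-dominant candidates | $\Theta(\log m)$ |
| Super Condorcet winners | $m$ |

Both logarithmic bounds come from one search problem: given a cycle of candidates, find one whom a voter prefers to its successor. Binary search solves this problem, and by duality, a resistant rule yields a nearly error-free solution by low-degree functions. The lower bound rules out such solutions. The upper bound requires a search that finds a swap-dominant candidate more often than chance, whatever the rest of the profile looks like.

### 1.2 Related Work

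Our model is that of Halpern et al. (2024), and a related one was studied by Bentert and Skowron (2020). Our impossibilities follow the strategy of Halpern et al. of exhibiting $m$ indistinguishable profiles, and Theorem 2 uses their Lemma 1. Later work studies the metric distortion achievable with the same information (Charikar et al., 2025; Cai et al., 2026) and the subset size needed to measure disagreement (Ouaguenouni et al., 2026).

Coalitional manipulability in large elections has mostly been analyzed one rule or family at a time, under impartial culture (Kim and Roush, 1996) and under the *perturbed culture* described above (Durand, 2025, 2026). Super Condorcet winners, and the fact that STV protects them, are due to Durand (2025). Our rules adapt the idea behind Munsterhjelm's *resistant set*, in which $a$ disqualifies $b$ if $a$ has an above-average plurality score in every subset containing both. We replace plurality scores by the output frequencies of a search. Swap-dominance comes from Noothigattu et al. (2018), and we use a strict version of it.

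Our search problem contains ordered search on $\ell$ items, whose quantum query complexity is $\Omega(\log\ell)$ (Ambainis, 1999). That bound does not apply to general polynomials. For these, Buhrman and de Wolf (1999) and Bun and Voronova (2023) give lower bounds, the latter of order $\log\ell/(\log\log\ell)^2$ for a decision version. We prove directly the $\Omega(\log\ell)$ bound that we need for the search version.

## 2 Preliminaries

### 2.1 Voter preferences

Let $C$ be a set of $m\ge2$ candidates. A *profile* $\sigma$ is a probability distribution over strict rankings $r$ of $C$. We write $u$ for the uniform profile, $\sigma|_S$ for the restriction to $S\subseteq C$, and $r^{a\leftrightarrow c}$ for $r$ with $a$ and $c$ exchanged. A profile is *$\theta$-close* if it equals $(1-\theta)u+\theta\rho$ for some profile $\rho$.

Candidate $a$ is *swap-dominant*, or simply *dominant*, in $\sigma$ if for every $c\ne a$,
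$$\sigma(r)\ge\sigma(r^{a\leftrightarrow c})\quad\text{whenever }a\succ_r c,$$
with strict inequality for at least one such $r$. Dominance is preserved under restriction to subsets containing $a$, and under mixing profiles with the same dominant candidate. Three standard examples are:

- the top candidate of the central ranking in a Mallows model with dispersion below one;
- the unique heaviest candidate in a Plackett–Luce model;
- candidate $a$ in $(1-\theta)u+\theta\rho$, when $\theta>0$ and $\rho$ always ranks $a$ first. This includes the perturbed culture.

The *share* of $a$ in $S$ is the probability that $a$ is ranked first among $S$. Candidate $a$ is a *super Condorcet winner* if its share exceeds $1/|S|$ in every $S\ni a$ with $|S|\ge2$. Every dominant candidate is a super Condorcet winner, by Lemma 6(i) below.

### 2.2 Voting rules

A voting rule $f$ maps each profile to a nonempty set of winners. It is *neutral* if it commutes with relabeling the candidates. It has *rare ties* if, on a dense open set of profiles, the winner is unique and locally constant.

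If the voters who prefer $b$ to $a$ change their ballots arbitrarily, the profiles they can produce from $\sigma$ are exactly the $\tau$ with
$$\tau(r)\ge\sigma(r)\quad\text{whenever }a\succ_r b.\tag{1}$$
We say that $f$ *protects $a$ at $\sigma$* if, for every $b\ne a$ and every $\tau$ satisfying (1), we have $b\notin f(\tau)$. Taking $\tau=\sigma$ shows that then $f(\sigma)=\{a\}$.

STV repeatedly eliminates a candidate of minimum share among those remaining. It protects a super Condorcet winner $a$: under (1), the share of $a$ stays above average for as long as $b$ remains, so $b$ is eliminated before $a$.

### 2.3 Query model

A query of size $t$ names a set $Q$ with $|Q|\le t$ and returns $\sigma|_Q$. A rule is *$t$-computable* if some algorithm making such queries always outputs one of its winners. Profiles, or more generally signed measures, are *$t$-indistinguishable* if all their restrictions to sets of size at most $t$ agree. Under a $t$-computable rule, any family of $t$-indistinguishable profiles has a common winner.

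A function on rankings is *$t$-local* if it is a sum of functions that each depend only on the relative order of at most $t$ candidates. Write $\langle\mu,g\rangle=\sum_r\mu(r)g(r)$. Two measures are $t$-indistinguishable exactly when they give the same value to every $t$-local function. A *$t$-local selector* is a family of nonnegative $t$-local functions that sum to $1$.

## 3 Indistinguishable Manipulations

Our goal is to construct indistinguishable profiles, one for each candidate $b$, such that the profile for $b$ could have been produced by a coalition trying to elect $b$. The first lemma says when such profiles exist.

**Lemma 1.** *Let $(\lambda_b)_{b\in C}$ be nonnegative measures on rankings. Suppose that $\sum_b\langle\lambda_b,g_b\rangle<1$ for every $t$-local selector $(g_b)_{b\in C}$. Then there are $t$-indistinguishable profiles $(\tau_b)_{b\in C}$ with $\tau_b(r)>\lambda_b(r)$ for all $b$ and $r$.*

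*Proof.* Consider the linear program that minimizes $\langle\mu,1\rangle$ over signed measures $\mu$ and measures $\mu_b\ge\lambda_b$, subject to each $\mu_b$ being $t$-indistinguishable from $\mu$. It is feasible, as we may take $\mu=\mu_b=\sum_c\lambda_c$. Its Lagrangian is
$$\langle\mu,1\rangle+\sum_b\langle\mu_b-\mu,g_b\rangle,$$
with $t$-local multipliers $g_b$. The infimum over $\mu$ and $\mu_b\ge\lambda_b$ is finite exactly when $(g_b)$ is a selector, and it then equals $\sum_b\langle\lambda_b,g_b\rangle$. By strong duality, the optimal value $M$ is less than $1$. For an optimal solution, set $\tau_b=\mu_b+(1-M)u$. ∎

Now arrange candidates in a cycle $\mathbb Z_\ell=\{0,\dots,\ell-1\}$. Every ranking has a *descent*, meaning an $i$ with $i\succ i+1$. Local selectors cannot always find one.

**Lemma 2.** *Let $\ell=2^{8t}$. There is no $t$-local selector $(g_i)_{i\in\mathbb Z_\ell}$ on rankings of $\mathbb Z_\ell$ such that $g_i(r)=0$ whenever $i+1\succ_r i$.*

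*Proof.* Suppose there is one. For $x\in\{-1,1\}^\ell$, let $r(x)$ list the candidates with $x_j=1$ in decreasing order of index, followed by the others in decreasing order of index. The restriction of $r(x)$ to $Q$ depends only on $x|_Q$. Hence $p_i(x)=g_i(r(x))$ is a multilinear polynomial of degree at most $t$. The $p_i$ are nonnegative and sum to $1$ on $[-1,1]^\ell$.

If $x_j=1$ exactly for $j\le i$, then $i$ is the only descent of $r(x)$, so $p_i(x)=1$. Let $x^i$ have entries $1$ before position $i$, $0$ at position $i$, and $-1$ after it. Multilinearity gives $p_i(x^i)\ge1/2$, so
$$\sum_ip_i(x^i)\ge\ell/2.\tag{2}$$

We first bound the polynomials at complex points, by a standard argument (cf. Klimek, 1995). With $R=1+\sqrt2$, we claim that
$$\sum_i|p_i(z)|\le R^t\quad\text{whenever all }|z_j|\le1.\tag{3}$$
Choose unit complex numbers $s_i$ with $s_ip_i(z)=|p_i(z)|$ and let $P=\sum_is_ip_i$. Then $|P|\le1$ on $[-1,1]^\ell$. Let $w=\operatorname{Re}z/\sqrt2+\mathrm i\operatorname{Im}z$. The function
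$$F(\zeta)=\zeta^tP\big((w/\zeta+\zeta\bar w)/2\big)$$
is a polynomial in $\zeta$. When $|\zeta|=1$, the argument of $P$ lies in $[-1,1]^\ell$, so $|F(\zeta)|\le1$. The maximum modulus principle gives $|F(1/R)|\le1$. Since $F(1/R)=R^{-t}P(z)$, this proves (3).

Write each index with $n=8t$ bits, most significant first. Let $B_h(i)$ be the set of indices that first differ from $i$ in bit $h$. The sets $B_1(i),\dots,B_n(i)$ partition the indices other than $i$, and $x^i$ is constant on each of them. For a vector $d$ of $n$ nonnegative integers with sum at most $t$, let $c_{i,d}$ be the sum of the coefficients of those monomials of $p_i$ that omit $x_i$ and have exactly $d_h$ variables in $B_h(i)$ for each $h$. Then
$$p_i(x^i)\le\sum_d|c_{i,d}|.$$

Fix $d$, let $\Lambda=\{h:d_h>0\}$, and fix $\beta\in\{0,1\}^\Lambda$. We will use a single random point $z$ to extract $c_{i,d}$ for all $i$ whose bits agree with $\beta$ on $\Lambda$. Draw an independent uniform unit complex number $\omega_v$ for each binary string $v$ of length at most $n$. For an index $j$, let $h$ be the first position in $\Lambda$ at which $j$ disagrees with $\beta$, and set $z_j=\omega_v$, where $v$ is the length-$h$ prefix of $j$. If there is no such position, set $z_j=0$.

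Suppose $i$ agrees with $\beta$ on $\Lambda$. For $h\in\Lambda$, let $v(i,h)$ be the common length-$h$ prefix of the members of $B_h(i)$. The indices assigned the variable $\omega_{v(i,h)}$ are precisely those in $B_h(i)$. Therefore
$$c_{i,d}=\mathbb E\Big[p_i(z)\prod_{h\in\Lambda}\overline{\omega_{v(i,h)}}^{\,d_h}\Big].$$
By (3), the sum of $|c_{i,d}|$ over these $i$ is at most $R^t$. There are at most $2^t$ choices of $\beta$ and $\binom{n+t}{t}\le(9e)^t$ choices of $d$. Thus
$$\sum_ip_i(x^i)\le(18eR)^t<119^t<2^{8t-1},$$
contradicting (2). ∎

We next show that the failure persists, with a probability that does not vanish, when any number of candidates is added. Let $\ell=2^{8t}\le m$ and identify $\ell$ of the candidates with $\mathbb Z_\ell$. Define $a(b)=b-1$ for $b\in\mathbb Z_\ell$, and $a(b)=0$ for all other $b$.

**Lemma 3.** *There is an $\eta_t>0$, depending only on $t$, such that every $t$-local selector $(g_b)_{b\in C}$ satisfies*
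$$\sum_b\mathbb E_{r\sim u}\big[g_b(r)\,\mathbf 1[b\succ_r a(b)]\big]\ge\eta_t.$$

*Proof.* Generate $r\sim u$ from independent uniform utilities $y_c\in(0,1)$, and let $y=(y_i)_{i\in\mathbb Z_\ell}$. Define
$$h_b(y)=\mathbb E[g_b\mid y]\quad(b\in\mathbb Z_\ell),\qquad H(y,s)=\sum_{b\notin\mathbb Z_\ell}\mathbb E[g_b\mid y,\ y_b=s].$$
We consider these functions only at points with distinct coordinates.

Given the utilities of some members of a set $Q$, the probability that $Q$ is in a specified order is an indicator for the order of those members times a polynomial of degree at most $|Q|$. Hence $h_b$ and $H$ are linear combinations of terms of the form
$$\mathbf 1[\text{at most $t$ specified variables are in a specified order}]\cdot(\text{a monomial of degree at most }t).$$
They thus lie in finite-dimensional spaces that do not depend on $m$. They are nonnegative and satisfy
$$\sum_bh_b(y)+\int_0^1H(y,s)\,ds=1.\tag{4}$$
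The tuples $((h_b),H)$ with these properties form a closed set that is bounded in $L^1$, and hence compact. The quantity in the lemma is the continuous functional
$$\sum_b\int h_b(y)\mathbf 1[y_b>y_{b-1}]\,dy+\iint H(y,s)\mathbf 1[s>y_0]\,ds\,dy.$$
Let $\eta_t$ be its minimum over this compact set, and suppose that $\eta_t=0$.

The functions are continuous on each region where the order of the variables is fixed. So at a minimizer, $h_b(y)=0$ whenever $y_b>y_{b-1}$, and $H(y,s)=0$ whenever $s>y_0$. Replace $y$ by $\gamma y$ and let $\gamma\to0$. The integral in (4) is at most $\gamma\sup H$, so it tends to zero. In $h_b(\gamma y)$ only the constant monomials survive, so its limit is a $t$-local function of the ranking induced by $y$. These limits are nonnegative and sum to $1$, and the one indexed by $b$ vanishes unless $b-1\succ b$. This contradicts Lemma 2. ∎

**Lemma 4.** *Let $m\ge\ell=2^{8t}$ and $\theta_t=\eta_t/(2\ell)$. For any $\theta_t$-close profiles $(\sigma_a)_{a\in C}$, there are $t$-indistinguishable profiles $(\tau_b)_{b\in C}$ with full support such that $\tau_b(r)>\sigma_{a(b)}(r)$ whenever $a(b)\succ_r b$.*

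*Proof.* Write $\sigma_a=(1-\theta_t)u+\theta_t\rho_a$, and let $\lambda_b(r)=\sigma_{a(b)}(r)\mathbf 1[a(b)\succ_r b]$. For any $t$-local selector, Lemma 3 gives
$$\sum_b\langle\lambda_b,g_b\rangle\le(1-\eta_t)+\theta_t\sum_{a\in\mathbb Z_\ell}\Big\langle\rho_a,\sum_{b:\,a(b)=a}g_b\Big\rangle\le1-\eta_t+\theta_t\ell<1.$$
Now apply Lemma 1. ∎

## 4 Manipulable Voting Rules

Our main impossibility follows from this construction.

**Theorem 1.** *For each $t\ge1$ there is a $\theta_t>0$ with the following property. Let $m\ge2^{8t}$ and let $f$ be $t$-computable. Then some candidate is not protected by $f$ at any $\theta_t$-close profile. If $f$ is neutral, no candidate is protected at any $\theta_t$-close profile.*

*Proof.* Suppose that each $a$ is protected at some $\theta_t$-close profile $\sigma_a$. The profiles given by Lemma 4 have a common winner $b$. Then $b\in f(\tau_b)$, contradicting the protection of $a(b)$ at $\sigma_{a(b)}$. The second statement follows by relabeling. ∎

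Every candidate is dominant in some $\theta_t$-close perturbed-culture profile, and likewise in some $\theta_t$-close Mallows or Plackett–Luce profile. So protecting the true winner throughout any one of these models requires $t>\frac18\log_2m$, even without neutrality.

The impossibility is not caused by ties or by fractional voters.

**Corollary 1.** *Fix $m\ge2^{8t}$, and let $f$ be neutral and $t$-computable with rare ties. Draw $N$ voters independently from $u$. With probability tending to one as $N\to\infty$, for every pair $a\ne b$, the voters who prefer $b$ to $a$ can recast their ballots so that $b$ is the unique winner.*

*Proof.* Apply Lemma 4 with every $\sigma_a=u$. Adding the same small signed measure of total mass zero to every $\tau_b$ preserves its conclusions. Since ties are rare, we can do this so that the winner is unique and locally constant at each $\tau_b$. Let $b$ be the common winner.

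For some $\gamma>0$, there is then a nonempty open set of profiles $\tau$ with $f(\tau)=\{b\}$ and with $\tau(r)>u(r)+\gamma$ whenever $a(b)\succ_r b$. By neutrality, such a set exists for every ordered pair of candidates. For large $N$, each of these sets contains a profile whose probabilities are multiples of $1/N$. With probability tending to one, every empirical frequency is below $u(r)+\gamma$, in which case these profiles satisfy (1). ∎

### 4.1 Super Condorcet winners

For the full guarantee of STV, no limited query size is enough. We use Lemma 1 of Halpern et al. (2024): for any candidate set $S$ and distinct $i,j\in S$, there is a profile on $S$ in which $i$ and $j$ have different shares, and which is $(|S|-1)$-indistinguishable from the profile obtained by exchanging $i$ and $j$.

**Theorem 2.** *A rule that protects every super Condorcet winner is not $t$-computable for any $t<m$.*

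*Proof.* Take the difference of the two profiles just described, place $C\setminus S$ at the top of every ranking in a fixed order, and rescale. This gives a signed measure $\psi_{S,i,j}$ of total mass zero that raises the share of $i$ in $S$ by $1$ and lowers that of $j$ by $1$. It changes no other share in any set $T$. Indeed, if $T\not\subseteq S$ then the top of $T$ is fixed, and if $T\subsetneq S$ then the difference vanishes on $T$.

Identify $C$ with $\mathbb Z_m$. In each $S\ne C$ with $|S|\ge2$, choose a member $e(S)$ whose successor is not in $S$. Summing over these sets, let
$$x=\sum_S\ \sum_{j\in S\setminus\{e(S)\}}\psi_{S,j,e(S)},\qquad x_i=x+\psi_{C,i,i+1}.$$
The measures $x_i$ are $(m-1)$-indistinguishable. Moreover, $x_i$ raises the share of $i$ by $1$ in every set containing both $i$ and $i+1$, and lowers it by less than $m$ in any other set.

Let $y_i$ put mass $1$ on a ranking that starts with $i+1,i$, and mass $-1$ on a ranking that starts with $i+1$ and ends with $i$. This raises the share of $i$ by $1$ in every set of size at least two that contains $i$ but not $i+1$. It changes no share in a set containing $i+1$.

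For small $\gamma>0$, both $\tau_i=u+\gamma x_i$ and $\sigma_i=\tau_i+\gamma my_i$ are profiles, and $i$ is a super Condorcet winner of $\sigma_i$. The two profiles agree on rankings with $i\succ i+1$, so protection requires $i+1\notin f(\tau_i)$. Hence the $\tau_i$ have no common winner. ∎

## 5 Coalition-Resistant Voting Rules

We now turn procedures that find descents into voting rules. A *search of size $t$* on $\mathbb Z_\ell$ is a randomized procedure that adaptively inspects the relative order of at most $t$ candidates in a ranking, always outputs a descent, and commutes with rotations of the cycle. On a uniformly random ranking, it outputs each candidate with probability $1/\ell$.

Fix such a search for each $2\le\ell\le m$. Say that $a$ *beats* $b$ at $\sigma$ if, for every cyclic sequence of distinct candidates in which $b$ immediately follows $a$,
$$\Pr_{r\sim\sigma}[\text{the search on this cycle outputs }a]>1/\ell,\tag{5}$$
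where $\ell$ is the length of the cycle. The associated *search rule* elects the Condorcet winner if there is one. Otherwise, it elects the unbeaten candidates with the highest Borda score.

**Lemma 5.** *The search rule is well defined, neutral, Condorcet-consistent, and $t$-computable, and it has rare ties. If $a$ beats every other candidate at $\sigma$, the rule protects $a$ at $\sigma$ and at all sufficiently nearby profiles.*

*Proof.* If the beating relation had a cycle, the output probabilities of the search on that cycle would sum to more than $1$. So some candidate is unbeaten. For $\ell=2$, inequality (5) says that a majority prefers $a$ to $b$. Hence a Condorcet winner is unbeaten, and every winner of the rule is unbeaten.

Once the random choices of a search are fixed, whether it follows a given branch depends only on the order of the candidates inspected on that branch. Its output probabilities are therefore $t$-local, so the rule is $t$-computable. Neutrality is immediate. Ties are rare because, outside finitely many hyperplanes, the Borda scores are distinct and all the comparisons made by the rule are locally constant.

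Finally, in (5) the search outputs $a$ only on rankings with $a\succ b$. Under (1), the probability of this output cannot decrease. So $a$ still beats $b$, and $b$ does not win. The finitely many inequalities (5) are strict, so they also hold near $\sigma$. ∎

### 5.1 Binary search

*Binary search from $x$* starts with $y=x+\ell$, reading integers modulo $\ell$ as candidates. While $y>x+1$, it inspects $z=\lfloor(x+y)/2\rfloor$. If $z\succ x$ it sets $x=z$, and otherwise it sets $y=z$. It then outputs $x$.

Throughout, $x$ is the best candidate inspected so far, and $y$ has been inspected. So the output is a descent, and it is ranked at least as high as the starting candidate. At most $\lceil\log_2\ell\rceil+1$ candidates are inspected.

**Theorem 3.** *For $t=\lceil\log_2m\rceil+1$, there is a neutral, Condorcet-consistent, $t$-computable rule with rare ties that protects $a$ at and near every profile $(1-\theta)u+\theta\rho$ in which $\theta>0$ and $\rho$ always ranks $a$ first. For fixed $m$ and $N$ voters drawn independently from $u$, the probability that it protects the winner stays bounded away from zero as $N\to\infty$.*

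*Proof.* Use binary search from a uniformly random candidate. If $a$ is ranked first, it is output whenever it is one of the first two candidates inspected, which has probability $2/\ell$. The left side of (5) is thus at least $(1-\theta)/\ell+2\theta/\ell>1/\ell$, and Lemma 5 applies.

Each inequality (5) is linear in the profile and becomes an equality at $u$. So the profiles at which $a$ beats everyone are those in an open cone with apex $u$, and we have just shown this cone to be nonempty. The second claim follows from the central limit theorem. ∎

### 5.2 Swap-dominant candidates

The preceding proof relied on all other voters being uniform. In a general profile, preferences among the rivals of a dominant candidate may steer an adaptive search away from it. We now design a search for which such losses are always outweighed.

**Theorem 4.** *There is a neutral, Condorcet-consistent rule with rare ties, computable with queries of size $O(\log m)$, that protects $a$ at and near every profile in which $a$ is swap-dominant.*

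We need three consequences of dominance. Fix $\sigma$ with dominant candidate $a$. For a set of rankings $\Omega$, define
$$\varepsilon_c(\Omega)=\sum_{r\in\Omega:\ c\succ_ra}\big(\sigma(r^{a\leftrightarrow c})-\sigma(r)\big).$$
This is nonnegative and additive in $\Omega$. Write $\varepsilon_c$ for its value on the set of all rankings, so that $\varepsilon_a=0$. For $c\ne a$, the number $\varepsilon_c$ is positive and equals the total variation distance between $\sigma$ and its image under exchanging $a$ and $c$.

**Lemma 6.**

1. *If $a\in A$ and $\Omega$ is invariant under all permutations of $A$, then*
$$\sum_{c\in A}\big(\Pr[\Omega,\ a\text{ is first in }A]-\Pr[\Omega,\ c\text{ is first in }A]\big)\ge\frac1{|A|}\sum_{c\in A}\varepsilon_c(\Omega).$$
2. *The total variation distance between $\sigma$ and $u$ is at most $2\sum_c\varepsilon_c$.*
3. *If all rankings in $E$ satisfy $a\succ c_1\succ\dots\succ c_h$ for fixed $c_1,\dots,c_h$, then $u(E)-\sigma(E)\le2^{1-h}\sum_c\varepsilon_c$.*

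*Proof.* (i) Let $d_p$ be the probability that $\Omega$ occurs and $a$ is in position $p$ within $A$. Exchanging $a$ with the first member of $A$ shows that $d_p\le d_1$. The left side equals $\sum_p(d_1-d_p)$. By invariance, $\varepsilon_c(\Omega)=\Pr[\Omega,a\succ c]-\Pr[\Omega,c\succ a]$. Hence
$$\sum_{c\in A}\varepsilon_c(\Omega)=\sum_pd_p(|A|+1-2p)=\sum_p(d_1-d_p)(2p-|A|-1)\le|A|\sum_p(d_1-d_p).$$

(ii) By its cycle decomposition, every permutation of the candidates is a product of transpositions $(a\ c)$ in which each $c$ occurs at most twice. By the triangle inequality, every relabeling of $\sigma$ is within distance $2\sum_c\varepsilon_c$ of $\sigma$. The average of these relabelings is $u$.

(iii) For $I\subseteq\{1,\dots,h\}$, let $\pi_I$ exchange $a$ successively with the candidates $c_i$ for $i\in I$, in increasing order of $i$. Starting from $r\in E$, each exchange moves $a$ down, so $\sigma(\pi_Ir)\le\sigma(r)$. The $2^h$ sets $\pi_IE$ have the same size as $E$. They are disjoint because they order $\{a,c_1,\dots,c_h\}$ differently. On their union, $u$ exceeds $\sigma$ by at least $2^h(u(E)-\sigma(E))$. Now apply (ii). ∎

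**The peeling search.** Let $L=\lceil3\log_2m\rceil+4$ and $k=200(L+1)$. If $\ell<4k$, inspect the whole cycle and output its top candidate. Otherwise, let $J=\lceil\ell/(2k)\rceil$ and proceed as follows.

1. Choose $s\in\mathbb Z_\ell$ uniformly, and independently choose $j\in\{1,\dots,J\}$ with probability $q_j$ proportional to $j^{-2}$. Let $S$ be the union of the intervals $I=s+\{1,\dots,k\}$ and $I+jk$. They are disjoint because $(J+1)k\le\ell$.
2. Read the ranking of $S$ from the top. Call the last remaining element of each interval its *end*. If the candidate just read is not an end, output it. If it is an end, delete it and continue.
3. As soon as one interval has lost $L$ elements, stop reading and run binary search from the original end of that interval.

A candidate output in step 2 is a descent, since its successor has not yet been read. We call such an output *direct*. The procedure commutes with rotations and inspects at most $4k=O(\log m)$ candidates.

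From now on, $\sigma$ is restricted to a cycle containing $a$. Given $S$, let $Z$ consist of the last $L$ elements of each of its intervals.

**Lemma 7.** *Fix the intervals chosen in step 1, and suppose that $a\in S$ is not an original end. With $n=2k$,*
$$\Pr_\sigma[a\text{ is output directly}]-\Pr_u[a\text{ is output directly}]\ge\frac1{n^2}\Big(\sum_{c\in S\setminus Z}\varepsilon_c-5\sum_{c\in Z}\varepsilon_c\Big).$$

*Proof.* Call a prefix $w$ of a ranking of $S$ *live* if step 2 deletes all of $w$, step 3 has not been triggered, and $a$ remains and is not an end. The empty prefix is live, and prefixes of live prefixes are live. For live $w$, let $R(w)$ be the set of remaining candidates, and let
$$K(w)=\{c:wc\text{ is live}\},\qquad A(w)=R(w)\setminus K(w).$$
Then $|K(w)|\le2$ and $K(w)\subseteq Z$, while $A(w)$ contains $a$ and all of $S\setminus Z$.

Let $V(w)$ be the probability under $u$ that $a$ is output directly, given the prefix $w$. It satisfies
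$$|R(w)|\,V(w)=1+\sum_{c\in K(w)}V(wc).\tag{6}$$
Backward induction gives $1/|R(w)|\le V(w)\le1/(|R(w)|-3)$, using $|R(w)|\ge6$. Since $|R(w)|-4\ge0.9n$, it follows that
$$V(w)\ge\frac1n,\qquad V(wc)-V(w)\le\frac{4}{|R(w)|(|R(w)|-4)}\le\frac5{n^2}\quad\text{for }c\in K(w).\tag{7}$$

Let $p(w)$ be the probability under $\sigma$ that the ranking of $S$ begins with $w$. For $c\in R(w)$, put $\delta_c(w)=p(wa)-p(wc)\ge0$. By (6),
$$V(w)\sum_{c\in R(w)}\delta_c(w)-\sum_{c\in K(w)}V(wc)\delta_c(w)=p(wa)-V(w)p(w)+\sum_{c\in K(w)}V(wc)p(wc).$$
Summed over all live $w$, the right side telescopes to $\sum_wp(wa)-V(\varnothing)$, which is the difference in the lemma. By (7), this difference is at least
$$\frac1n\sum_w\sum_{c\in A(w)}\delta_c(w)-\frac5{n^2}\sum_w\sum_{c\in K(w)}\delta_c(w).\tag{8}$$

For the first term, let $\Omega_w$ be the event that the ranking of $S$ begins with $w$ followed by a member of $A(w)$. This event is invariant under permutations of $A(w)$, so Lemma 6(i) gives
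$$\sum_{c\in A(w)}\delta_c(w)\ge\frac1n\sum_{c\in S\setminus Z}\varepsilon_c(\Omega_w).$$
The events $\Omega_w$ partition the rankings by their longest live prefix. The first term of (8) is therefore at least $n^{-2}\sum_{c\in S\setminus Z}\varepsilon_c$.

For the second term, $\delta_c(w)$ is the value of $\varepsilon_c(\cdot)$ on the event that the ranking of $S$ begins with $wc$. For fixed $c$, these events are disjoint. So the second double sum in (8) is at most $\sum_{c\in Z}\varepsilon_c$. ∎

*Proof of Theorem 4.* By Lemma 5, it suffices to prove (5) for the peeling search on each cycle through $a$. If $\ell<4k$, this follows from Lemma 6(i), with $A$ the whole cycle and $\Omega$ the set of all rankings. Assume $\ell\ge4k$. Under $u$, the search outputs $a$ with probability exactly $1/\ell$, so we bound the change from $u$ to $\sigma$.

We begin with direct outputs. If $a\notin S$ or $a$ is an original end, it is never output directly. Otherwise Lemma 7 applies. Averaging over step 1, the gain is at least $\sum_{c\ne a}W_c\varepsilon_c$, where
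$$n^2W_c=\Pr[a,c\in S]-6\Pr[a,c\in S,\text{ and either }c\in Z\text{ or }a\text{ is an original end}].$$
We claim that $W_c\ge\ell^{-3}$.

Write $c=a+D$ with $|D|\le\ell/2$. Extend the weights by $q_{-j}=q_j$ and $q_0=2$, where $q_0$ accounts for $a$ and $c$ lying in the same interval. Then
$$\Pr[a,c\in S]=\frac1\ell\sum_{j=-J}^Jq_jN_j,$$
where $N_j$ counts the pairs of positions $(\alpha,\beta)\in\{1,\dots,k\}^2$ with $\beta-\alpha+jk\equiv D\pmod\ell$. For each $j$, at most $L+1$ of these pairs have $\beta>k-L$ or $\alpha=k$.

Let $j^*$ be an integer nearest to $D/k$. Then $|j^*|\le J$ and $N_{j^*}\ge k/2$. If $N_j>0$, then $jk$ is at distance less than $k$ from a point of $D+\ell\mathbb Z$. That point has absolute value less than $(J+1)k\le\ell$. There are at most two such points, and hence at most four such $j$.

Each of these $j$ satisfies $|j|k>|D|-k$, so $|j|\ge|j^*|-1$. The weights decrease in $|j|$, and $q_{i-1}\le4q_i$ for all $i\ge1$, where the case $i=1$ uses $q_1>1/2$. Thus each of these $j$ has $q_j\le4q_{j^*}$. Using $q_{j^*}\ge1/(2J^2)$ and $J\le\ell/k$, we obtain
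$$W_c\ge\frac{q_{j^*}}{n^2\ell}\Big(\frac k2-96(L+1)\Big)\ge\frac{4(L+1)}{8\ell^3}\ge\frac1{\ell^3}.$$

It remains to bound the loss in step 3. Fix the choices in step 1 and one of the two intervals, with original end $x$. Suppose that this interval triggers step 3 and binary search outputs $a$. Then $a$ is ranked at least as high as $x$, and therefore
$$a\succ x-1\succ x-2\succ\dots\succ x-L+1.$$
By Lemma 6(iii), the probability of this event drops by at most $2^{2-L}\sum_c\varepsilon_c$ from $u$ to $\sigma$. Accounting for both intervals,
$$\Pr_\sigma[\text{the search outputs }a]-\frac1\ell\ \ge\ \big(\ell^{-3}-2^{3-L}\big)\sum_c\varepsilon_c\ >\ 0,$$
since $2^{3-L}\le1/(2m^3)$. ∎

Because protection holds on a neighborhood, it also holds with probability tending to one for a growing electorate sampled from any fixed profile with a dominant candidate.

### 5.3 Answers tailored to the query

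So far, each manipulator has committed to a ranking. A manipulator might instead choose her answer after seeing the question. Theorems 3 and 4 survive this if voters are questioned interactively. For each cycle, the platform runs the search on a random voter, revealing at most $t$ candidates as they are needed, and we again assume that it learns the exact output frequencies. These frequencies sum to $1$ however the manipulators answer, and the honest voters alone ensure (5). The protection argument of Lemma 5 is unchanged.

Without either commitment or interaction, limited queries cannot protect dominant candidates.

**Proposition 1.** *Suppose that $t<m$, each query set is shown all at once, and manipulators may answer different queries inconsistently. For any rule mapping the responses to winners, some candidate is not protected at any profile in a neighborhood of $u$.*

*Proof.* Identify $C$ with $\mathbb Z_m$. Each query set $Q$ omits a candidate, so it has a ranking $r_Q$ with $i+1\succ i$ whenever both are in $Q$. For small $\gamma>0$, consider the responses $\tau_Q=(1+\gamma)u|_Q-\gamma\mathbf 1_{r_Q}$.

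For every $i$, the distribution $\tau_Q$ strictly exceeds, at every ranking of $Q$, the contribution of the voters in $u$ who prefer $i$ to $i+1$. If $Q$ contains both candidates, this follows from the choice of $r_Q$. Otherwise, every ranking of $Q$ has an extension with $i+1\succ i$, so that contribution is strictly below $u|_Q$.

Hence, from any profile near $u$ and for any $i$, the voters who prefer $i+1$ to $i$ can produce these responses. Some candidate $i+1$ wins on them, and then $i$ is not protected. ∎

## 6 Discussion

Although STV needs full rankings, its protection of swap-dominant candidates needs queries of size only $\Theta(\log m)$, provided that manipulators commit to rankings or are questioned interactively. When $t\le\frac18\log_2m$, every neutral rule is vulnerable in every sufficiently noisy election. Protecting all super Condorcet winners needs full rankings regardless of the rule.

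Several quantitative questions remain. Our $\theta_t$ comes from a compactness argument, and we do not know how quickly it decays with $t$. The constant in Theorem 4 has not been optimized, so that result improves on full rankings only for very large $m$, whereas Theorem 3 does so for all $m\ge4$. Finally, our rules use $m^{O(\log m)}$ queries and check exponentially many cycles. Whether the same protection is possible with polynomially many small queries and polynomial running time is open.

## References

- A. Ambainis. A better lower bound for quantum algorithms searching an ordered list. *FOCS*, 1999.
- M. Bentert and P. Skowron. Comparing election methods where each voter ranks only few candidates. *AAAI*, 2020.
- H. Buhrman and R. de Wolf. A lower bound for quantum search of an ordered list. *Information Processing Letters*, 1999.
- M. Bun and N. Voronova. Approximate degree lower bounds for oracle identification problems. *TQC*, 2023.
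- Z. Cai, F. Frank, J. Hastings, P. Ramakrishnan, K. Wang, and Q. Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.
- M. Charikar, P. Ramakrishnan, Z. Tan, and K. Wang. Metric distortion for tournament voting and beyond. arXiv:2505.13630, 2025.
- F. Durand. Why instant-runoff voting is so resilient to coalitional manipulation: Phase transitions in the perturbed culture. *AAMAS*, 2025.
- F. Durand. Which voting rules are more resilient to coalitional manipulation? arXiv:2607.00758, 2026.
- A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 1973.
- J. Green-Armytage, T. N. Tideman, and R. Cosman. Statistical evaluation of voting rules. *Social Choice and Welfare*, 2016.
- D. Halpern, S. Hossain, and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. *EC*, 2024. arXiv:2402.11104.
- K. H. Kim and F. W. Roush. Statistical manipulability of social choice functions. *Group Decision and Negotiation*, 1996.
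- M. Klimek. Metrics associated with extremal plurisubharmonic functions. *Proceedings of the AMS*, 1995.
- K. Munsterhjelm. Resistant set. Election-Methods mailing list and Electowiki.
- R. Noothigattu, S. Gaikwad, E. Awad, S. Dsouza, I. Rahwan, P. Ravikumar, and A. D. Procaccia. A voting-based system for ethical decision making. *AAAI*, 2018.
- M. Ouaguenouni, F. Garrido-Lucero, U. Grandi, C. Hidalgo, and M. Tydrichova. Efficient elicitation of collective disagreements. arXiv:2605.19521, 2026.
- M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 1975.
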